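\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tn}[1]{\lVert #1\rVert_T}

\title{Delay Is Only a Shift: A Short Convergence Proof\\ for Delayed and Compressed Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training over wide-area networks uses gradient compression to save bandwidth and delayed aggregation to hide latency. Lu et al.\ proved a convergence rate for distributed SGD with both mechanisms, using nested virtual sequences. We give a three-step proof of their non-convex rate under the same assumptions. The proof measures whole trajectories in one root-mean-square norm. A delay cannot increase this norm, so the error-feedback recurrence reduces to a quadratic inequality for a single number. No recurrence is unrolled, no auxiliary Lyapunov function is built, and no stepsize-tuning lemma is used. With geometric weights, the same argument gives the strongly convex rate. The proof also shows that the factor $(1-\delta/2)^{-\tau}$ in the original bounds, where $\delta$ is the compression ratio and $\tau$ the staleness, can be replaced by $1$.
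\end{abstract}

\section{Introduction}

When a model is trained across several data centers, the links between them are narrow and slow. Gradient compression with error feedback shortens each message. Delayed aggregation lets the workers continue computing while messages are in transit. Using both gives distributed SGD with delayed aggregation and gradient compression (DD-SGD-GC).

Lu, Li, Jiang, Wei and Wang~\cite{lu} established the convergence rate of DD-SGD-GC on heterogeneous data. Their main result, \cite[Theorem~1]{lu}, concerns smooth non-convex objectives. Its proof introduces two virtual sequences, proves a descent lemma with two error terms, and bounds each error in a further lemma. The compression error requires a tuned Young inequality, an unrolled recurrence and an exchange of sums. A lemma from~\cite{stich20} then supplies the stepsize. The strongly convex case takes three more lemmas and a second stepsize lemma.

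Two observations remove most of this work. (1)~\emph{The theorem concerns a time average, so only time averages need to be bounded.} The compression error starts at zero. Its mean square over the times $0,\dots,T-1$ is therefore at most its mean square over $1,\dots,T$, and the same number appears on both sides of its recurrence. (2)~\emph{We may assume that the target accuracy has been missed.} Noise and heterogeneity are then bounded by known multiples of the mean squared gradient. All error terms become proportional to this one quantity, and the stepsize can be read off.

This paper contributes the following.
\begin{itemize}
\item We prove the non-convex rate of~\cite{lu} in under a page (Appendix~\ref{app:one}), with explicit constants, an explicit stepsize and no imported lemma.
\item We obtain the strongly convex rate by changing the weights in the norm.
\item We remove the exponential dependence on the staleness from both rates.
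\end{itemize}
The printed statements in~\cite{lu} omit a term that matters only when $\tau=0$ and, in the convex case, a logarithm. Their proofs need both, and Remark~\ref{rem:necessary} shows that neither can be dropped. Our statements display them.

\section{Preliminaries}

\subsection{The Optimization Problem}

There are $n$ workers, and worker $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1n\sum_i f_i$, with $f^*=\inf f>-\infty$. We fix a starting point $x_0$ and put $F_0=f(x_0)-f^*$. A bar denotes an average over workers: $\bar u_t=\frac1n\sum_i u_t^i$.

\subsection{D-SGD with Delayed Aggregation and Gradient Compression}

Fix a stepsize $\gamma>0$, an integer staleness $\tau\ge0$ and a ratio $\delta\in(0,1]$. At iteration $t\ge0$, worker $i$ draws a stochastic gradient $g_t^i$ at $x_t$. Starting from $e_0^i=0$, DD-SGD-GC performs
\begin{equation}\label{eq:alg}
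\Delta_t^i=C_\delta(e_t^i+\gamma g_t^i),\qquad
e_{t+1}^i=e_t^i+\gamma g_t^i-\Delta_t^i,\qquad
x_{t+1}=x_t-\bar\Delta_{t-\tau}.
\end{equation}
All gradients, noises, errors and messages are zero at negative times. The compressor may be Top-$k$ with $\delta=k/d$, or any map, deterministic or freshly randomized at each iteration, such that
\begin{equation}\label{eq:comp}
\E\|C_\delta(v)-v\|^2\le(1-\delta)\|v\|^2\qquad\text{for all }v\in\mathbb R^d.
\end{equation}

\subsection{Virtual Sequence}

We use the usual virtual sequence~\cite{mania,scj,sk}, which applies each gradient at once and in full:
\[
y_0=x_0,\qquad y_{t+1}=y_t-\gamma\bar g_t .
\]
Since $\bar\Delta_s=\gamma\bar g_s+\bar e_s-\bar e_{s+1}$, summing the updates gives $x_t=x_0-\gamma\sum_{s<t-\tau}\bar g_s+\bar e_{t-\tau}$. Hence
\begin{equation}\label{eq:gap}
x_t-y_t=\bar e_{t-\tau}+\gamma\sum_{j=1}^{\tau}\bar g_{t-j}\qquad(t\ge0).
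\end{equation}

\section{Theoretical Analysis of DD-SGD-GC}

This section gives the assumptions, the norm and the two rates. Appendix~\ref{app:notation} collects the notation, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Regular Assumptions}

The assumptions are those of~\cite{lu}. For $t\ge0$, write $h_t^i=\nabla f_i(x_t)$, so that $\bar h_t=\nabla f(x_t)$. Let $\mathcal F_t$ be the history before the gradients of iteration $t$ are drawn.

\medskip\noindent\textbf{Assumption 1} ($L$-smoothness). Each $\nabla f_i$ is $L$-Lipschitz.

\medskip\noindent\textbf{Assumption 2} (Bounded gradient noise). We have $g_t^i=h_t^i+\xi_t^i$. Given $\mathcal F_t$, the vectors $\xi_t^1,\dots,\xi_t^n$ are independent, with mean zero and second moment at most $\sigma^2$. (Independence is implicit in~\cite{lu}, where it gives the variance $\sigma^2/n$ of $\bar g_t$.)

\medskip\noindent\textbf{Assumption 3} (Data heterogeneity). There are $\zeta,Z\ge0$ such that, for all $x$,
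\[
\frac1n\sum_i\|\nabla f_i(x)\|^2\le\zeta^2+Z^2\|\nabla f(x)\|^2 .
\]

\noindent\textbf{Assumption 4} (Strong convexity, for Theorem~\ref{thm:two} only). The average $f$ is $\mu$-strongly convex with $\mu>0$. Its minimizer is $x^*$.

\subsection{Theoretical Tool: The Trajectory Norm}

Fix a horizon $T\ge1$. For an array $u=(u_t^i)$ of random vectors, define
\[
\tn{u}^2=\frac1T\sum_{t=0}^{T-1}\frac1n\sum_{i=1}^n\E\|u_t^i\|^2 .
\]
A sequence with no worker index is regarded as constant in $i$. This is an $L^2$ norm on the window $0\le t<T$, so the triangle and Cauchy--Schwarz inequalities hold. Let $S$ be the delay operator, $(Su)_t=u_{t-1}$. If $u$ vanishes at negative times, then
\begin{equation}\label{eq:contract}
\tn{\bar u}\le\tn{u},\qquad \tn{Su}\le\tn{u}.
\end{equation}
The first inequality is convexity of $\|\cdot\|^2$. The second holds because a delay replaces the last term of the sum by zero.

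\subsection{Convergence Rate of DD-SGD-GC}

Put $\phi_0=(1-\delta)/\delta$, and let $\phi$ be \emph{any} number with $\phi\ge\phi_0$. The value used in~\cite{lu} is $\phi=\phi_0(1-\delta/2)^{-\tau}$. For $\eta>0$, define
\begin{equation}\label{eq:K}
\nu(\eta)=\frac{\sigma^2}{n\eta},\qquad
\kappa(\eta)=\sqrt{\phi\Big(\frac{Z^2}{\delta}+\frac{\zeta^2/\delta+\sigma^2}{\eta}\Big)},\qquad
K(\eta)=1+\tau+\nu(\eta)+\kappa(\eta).
\end{equation}
In stepsize restrictions, $1/0$ means $+\infty$.

\begin{theorem}[Non-convex rate]\label{thm:one}
Suppose Assumptions 1--3 hold. Let $\epsilon>0$ and $0<\gamma\le1/(4LK(\epsilon))$, and draw $x_{\rm out}$ uniformly from $x_0,\dots,x_{T-1}$. Then
\[
\E\|\nabla f(x_{\rm out})\|^2\le\max\Big\{\epsilon,\ \frac{2F_0}{\gamma T}\Big\}.
\]
In particular, the stepsize $\gamma=1/(4LK(\epsilon))$ is at most $\min\big\{\frac1{4L\tau},\frac1{4LZ\sqrt{\phi/\delta}}\big\}$, and it gives $\E\|\nabla f(x_{\rm out})\|^2\le\epsilon$ whenever
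\begin{equation}\label{eq:rate1}
T\ge8\left(\frac{\sigma^2}{n\epsilon^2}
+\frac{\sqrt{\phi\zeta^2/\delta+\phi\sigma^2}}{\epsilon^{3/2}}
+\frac{1+\tau+Z\sqrt{\phi/\delta}}{\epsilon}\right)LF_0 .
\end{equation}
\end{theorem}

\begin{remark}[Recovering the original theorem]\label{rem:recover}
The choice $\phi=\phi_0(1-\delta/2)^{-\tau}$ gives \cite[Theorem~1]{lu}, with the same stepsize restriction and output rule. That theorem has a further term $\tau\sigma^2/n$ under the square root, which is not needed. The summand $1$ in~\eqref{eq:rate1} is absorbed whenever $\tau\ge1$ or $Z\sqrt{\phi/\delta}\ge1$. Remark~\ref{rem:necessary} treats the remaining case.
\end{remark}

\begin{remark}[Staleness enters additively]
With $\phi=\phi_0$, the bound~\eqref{eq:rate1} equals its value at $\tau=0$ plus $8\tau LF_0/\epsilon$. So the iteration complexity has no exponential dependence on $\tau$. In~\cite{lu}, the factor $(1-\delta/2)^{-\tau}$ arises in the proof of Lemma~7, where a geometric sum ending at time $t-\tau$ is extended to time $t$. It could also be removed there, by not extending the sum.
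\end{remark}

\begin{theorem}[Strongly convex rate]\label{thm:two}
Suppose Assumptions 1--4 hold. Let $\epsilon>0$ and $0<\gamma\le1/(25LK(L\epsilon))$. Draw $x_{\rm out}=x_t$, $0\le t<T$, with probability proportional to $(1-\mu\gamma/2)^{-t}$. Then
\[
\E f(x_{\rm out})-f^*\le\max\Big\{\epsilon,\ \frac{F_0}{\exp(\mu\gamma T/2)-1}\Big\}.
\]
In particular, $\gamma=1/(25LK(L\epsilon))$ gives $\E f(x_{\rm out})-f^*\le\epsilon$ whenever
\begin{equation}\label{eq:rate2}
T\ge50\left(\frac{\sigma^2}{n\mu\epsilon}
+\frac{\sqrt{L(\phi\zeta^2/\delta+\phi\sigma^2)}}{\mu\sqrt\epsilon}
+\frac{L(1+\tau+Z\sqrt{\phi/\delta})}{\mu}\right)\ln\Big(1+\frac{F_0}{\epsilon}\Big).
\end{equation}
\end{theorem}

Since $25>16\sqrt2$, this stepsize meets the restriction $\gamma\le\min\big\{\frac1{8\sqrt2L\tau},\frac1{16LZ\sqrt{2\phi/\delta}}\big\}$ of \cite[Theorem~2]{lu}. That theorem follows as in Remark~\ref{rem:recover}, with its logarithm made explicit.

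\begin{remark}[The summand $1$ and the logarithm]\label{rem:necessary}
The descent lemmas of~\cite{lu} require $\gamma\le1/(4L)$, and the convex stepsize lemma used there gives a bound only up to logarithms. No proof can avoid these two features. Take $n=d=1$, $f(x)=x^2/2$, $x_0=1$, $\sigma=\zeta=0$ and $Z=1$. Let $C_\delta$ be the identity, which satisfies~\eqref{eq:comp} for every $\delta$.

In Theorem~\ref{thm:one}, the output is $x_0$ with probability at least $1/T$. So $T\ge1/\epsilon=2LF_0/\epsilon$ is necessary for any stepsize. Without the summand $1$, the bound for $\tau=0$ would tend to zero as $\delta\to1$.

In Theorem~\ref{thm:two}, take $\tau=\delta=1$ and any $\gamma\le1/4$. Then $x_1=x_0$ and $x_{t+1}=x_t-\gamma x_{t-1}$, so $x_{t+1}\ge x_t/2>0$ by induction. Thus $\Omega(\log(1/\epsilon))$ iterations are necessary. Without the logarithm, the bound would not depend on $\epsilon$.
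\end{remark}

\section{Related Work}

\noindent\textbf{Virtual sequences and error feedback.}
The sequence $y_t$ comes from perturbed iterate analysis~\cite{mania} and its application to error feedback~\cite{scj}. Besides~\cite{lu}, the closest works are those of Stich and Karimireddy~\cite{sk} and Stich~\cite{stich20}. The first treats delay and compression as separate instances of one framework. We take from it the descent along $y_t$ and the splitting of each error into a gradient part and a noise part. The second proves the case $\tau=0$ under Assumption~3. The compression error is controlled by unrolling its recurrence in~\cite{sk,lu}, and by a Lyapunov function in~\cite{stich20}. All three then tune the stepsize in a separate argument. Here these two stages are replaced by~\eqref{eq:quad} and~\eqref{eq:rel}, respectively.

\medskip\noindent\textbf{Other analyses of delay and compression.}
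Yang, Hou and Wu~\cite{yang} study error feedback in asynchronous federated learning, with local steps and irregular participation. They also find that delay affects only higher-order terms. Berg Thomsen, Taylor and Dieuleveut~\cite{btd} construct optimal Lyapunov functions for distributed error feedback on strongly convex problems, with exact gradients and no delay.

\medskip\noindent\textbf{Trajectory norms and relative noise.}
Bounding each part of a feedback loop in a norm on whole signals is the small-gain method of control theory~\cite{zames}. Nedi\'c, Olshevsky and Shi~\cite{nos} applied it to decentralized optimization with weighted supremum norms. The view of additive noise as relative noise of size $\sigma^2/\epsilon$, at points where $\|\nabla f\|^2\ge\epsilon$, appears in the work of Stich, Mohtashami and Jaggi~\cite{smj} on critical batch sizes. We make that comparison once, for the whole trajectory. Choosing the stepsize from the target accuracy is also standard; see~\cite{gower}. Our contribution is the short proof obtained by combining these ideas.

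\section{Conclusion}

The convergence rates of DD-SGD-GC follow from a quadratic inequality for the compression error, a triangle inequality for the delay, and one descent step. Both the error-feedback memory and the staleness are handled by the fact that a shift does not increase the trajectory norm, or increases it only slightly when the norm is weighted. The resulting bounds have explicit constants and grow linearly with the staleness.

\appendix

\section{Notation List}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$G=\tn{\bar h}$ & size of the global gradient\\
$H=\tn{h}$ & size of the local gradients\\
$a=\tn{e}/\gamma$ & size of the compression error, per unit stepsize\\
$D=\tn{x-y}$ & distance between the actual and virtual sequences\\
$\phi_0=(1-\delta)/\delta$ & compression constant, with $1+\phi_0=1/\delta$\\
\bottomrule
\end{tabular}
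\end{center}

\section{Detailed Proof}\label{app:proofs}

\subsection{Technical Results}

By induction on $t$, Assumptions 1--2 and~\eqref{eq:comp} make every vector in~\eqref{eq:alg} square integrable. So all norms below are finite. By Assumption~2, each $\xi_t^i$ is orthogonal in $L^2$ to the other noise vectors and to every square-integrable $\mathcal F_t$-measurable vector. Pythagoras' theorem, applied at each $t$ and averaged, gives
\begin{equation}\label{eq:noise}
\tn{e+\gamma g}^2\le\tn{e+\gamma h}^2+\gamma^2\sigma^2,\qquad
\Big\lVert\sum_{j=1}^\tau S^j\bar\xi\Big\rVert_T^2\le\frac{\tau\sigma^2}{n},\qquad
\tn{\bar g}^2\le\tn{\bar h}^2+\frac{\sigma^2}{n}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:one}}\label{app:one}

Evaluate $\nu,\kappa,K$ at $\eta=\epsilon$. Let $G=\tn{\bar h}$ and $H=\tn{h}$. Then $G^2=\E\|\nabla f(x_{\rm out})\|^2$, so we may assume $G^2>\epsilon$. Since $H^2\le\zeta^2+Z^2G^2$ by Assumption~3, the definitions~\eqref{eq:K} give
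\begin{equation}\label{eq:rel}
\sigma^2/n\le\nu G^2,\qquad \phi_0\,(H^2/\delta+\sigma^2)\le\kappa^2G^2 .
\end{equation}

\noindent\textbf{Step 1: Compression.}
Let $a=\tn{e}/\gamma$. The array $e^+_t=e_{t+1}$ vanishes at negative times, and $e=Se^+$. By~\eqref{eq:contract} and~\eqref{eq:comp},
\[
\tn{e}^2\le\tn{e^+}^2\le(1-\delta)\tn{e+\gamma g}^2 .
\]
With~\eqref{eq:noise} and the triangle inequality, this gives $a^2\le(1-\delta)\big((a+H)^2+\sigma^2\big)$, that is,
\begin{equation}\label{eq:quad}
a^2\le\phi_0\,(2aH+H^2+\sigma^2).
\end{equation}
Solving this quadratic inequality, and using $1+\phi_0=1/\delta$, we get
\begin{equation}\label{eq:root}
a\le\phi_0H+\sqrt{\phi_0(H^2/\delta+\sigma^2)}\le2\sqrt{\phi_0(H^2/\delta+\sigma^2)} .
\end{equation}
Hence $a\le2\kappa G$ by~\eqref{eq:rel}.

\medskip\noindent\textbf{Step 2: Delay.}
Identity~\eqref{eq:gap} says that $x-y=S^\tau\bar e+\gamma\sum_{j=1}^\tau S^j\bar h+\gamma\sum_{j=1}^\tau S^j\bar\xi$. The triangle inequality, \eqref{eq:contract}, \eqref{eq:noise} and~\eqref{eq:rel} give
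\[
D:=\tn{x-y}\le\gamma\big(2\kappa+\tau+\sqrt{\tau\nu}\big)G .
\]

\noindent\textbf{Step 3: Descent.}
The point $y_t$ is $\mathcal F_t$-measurable and $\E[\bar g_t\mid\mathcal F_t]=\bar h_t$. By smoothness,
\[
\E f(y_{t+1})\le\E f(y_t)-\gamma\,\E\langle\nabla f(y_t),\bar h_t\rangle+\frac{L\gamma^2}{2}\E\|\bar g_t\|^2,
\]
and $\langle\nabla f(y_t),\bar h_t\rangle\ge\|\bar h_t\|^2-L\|x_t-y_t\|\,\|\bar h_t\|$. Average over $0\le t<T$, and use $f(y_T)\ge f^*$ and Cauchy--Schwarz:
\[
G^2-\frac{F_0}{\gamma T}\le LDG+\frac{L\gamma}{2}\tn{\bar g}^2
\le L\gamma\Big(2\kappa+\tau+\sqrt{\tau\nu}+\frac{1+\nu}{2}\Big)G^2
\le 2L\gamma K\,G^2\le\frac{G^2}{2}.
\]
Here we used $\sqrt{\tau\nu}\le(\tau+\nu)/2$. Therefore $G^2\le2F_0/(\gamma T)$.

For $\gamma=1/(4LK)$, this bound is at most $\epsilon$ once $T\ge8LKF_0/\epsilon$. Condition~\eqref{eq:rate1} implies this, by subadditivity of the square root in $\kappa$. The stepsize restriction holds because $K\ge\tau$ and $K\ge\kappa\ge Z\sqrt{\phi/\delta}$. \qed

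\subsection{Proof of Theorem~\ref{thm:two}}

Evaluate $\nu,\kappa,K$ at $\eta=L\epsilon$. Let $\rho=1-\mu\gamma/2$, and let $p_t=\rho^{-t}/\sum_{s=0}^{T-1}\rho^{-s}$ be the output probabilities. Redefine $\tn{\cdot}$, and with it $G,H,a,D$, using the weights $p_t$ in place of $1/T$. The bounds~\eqref{eq:noise} and $\tn{\bar u}\le\tn{u}$ still hold. Since $p_{t-1}=\rho p_t$, the shift inequality becomes
\[
\rho\,\tn{Su}^2\le\tn{u}^2 .
\]

We first check that $\rho$ is close to $1$. A strongly convex function has unbounded gradient, and $\|\nabla f\|^2\le\zeta^2+Z^2\|\nabla f\|^2$ by Assumption~3. So $Z\ge1$, and $K\ge1+\sqrt{\phi_0/\delta}\ge1+\phi_0=1/\delta$. As $\mu\le L$, we have $1-\rho\le1/(50K)$. Therefore
\begin{equation}\label{eq:rho}
1-\rho\le\delta/2,\qquad \rho^\tau\ge1-\tau(1-\rho)\ge(4/5)^2 .
\end{equation}

Put $F=\E f(x_{\rm out})-f^*$ and $M=\sqrt{2LF}$. Smoothness gives $\|\nabla f\|^2\le2L(f-f^*)$, so $G\le M$. We may assume $F>\epsilon$. Then $M^2>L\epsilon$, and~\eqref{eq:rel} holds with $M$ in place of $G$.

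\medskip\noindent\textbf{Step 1: Compression.}
The weighted shift inequality, \eqref{eq:comp} and~\eqref{eq:noise} give $\rho a^2\le(1-\delta)\big((a+H)^2+\sigma^2\big)$. Since $\rho-(1-\delta)\ge\delta/2$ by~\eqref{eq:rho},
\[
a^2\le2\phi_0\,(2aH+H^2+\sigma^2).
\]
Thus $a/2$ satisfies~\eqref{eq:quad}, and hence~\eqref{eq:root}. So $a\le4\kappa M$.

\medskip\noindent\textbf{Step 2: Delay.}
By~\eqref{eq:rho}, a delay of at most $\tau$ steps multiplies the norm by at most $5/4$. Identity~\eqref{eq:gap} now gives
\[
D\le\tfrac54\gamma(4\kappa+\tau)M+\gamma\sqrt{\tau\nu}\,M\le5\gamma KM\le\frac{M}{5L}.
\]

\noindent\textbf{Step 3: Descent.}
Let $r_t=\E\|y_t-x^*\|^2$, $R=\tn{y-x^*}$ and $X=\tn{x-x^*}$. Expanding the square and using strong convexity, respectively, we have
\begin{gather*}
r_{t+1}=r_t-2\gamma\,\E\langle\bar h_t,y_t-x^*\rangle+\gamma^2\E\|\bar g_t\|^2,\\
\langle\bar h_t,y_t-x^*\rangle\ge f(x_t)-f^*+\frac\mu2\|x_t-x^*\|^2-\|\bar h_t\|\,\|x_t-y_t\| .
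\end{gather*}
Average with the weights $p_t$. Because $p_{t-1}=\rho p_t$,
\[
\rho\,(R^2-p_0r_0)\le\sum_{t=0}^{T-1}p_tr_{t+1}
\le R^2-2\gamma F-\mu\gamma X^2+2\gamma MD+\gamma^2(1+\nu)M^2 .
\]
Also $R\le X+D$, so $(1-\rho)R^2\le\mu\gamma(X^2+D^2)$, and the terms in $X$ cancel. Multiply by $L/\gamma$ and use $\mu\le L$ and Step~2:
\[
M^2-\frac{L\rho p_0r_0}{\gamma}\le L^2D^2+2LMD+L\gamma(1+\nu)M^2
\le\Big(\frac1{25}+\frac25+\frac1{25}\Big)M^2\le\frac{M^2}{2}.
\]
Hence $F=M^2/(2L)\le\rho p_0r_0/\gamma$. Finally, $\rho p_0=(1-\rho)/(\rho^{-T}-1)$, and $\mu r_0/2\le F_0$ by strong convexity. Thus
\[
F\le\frac{\mu r_0/2}{\rho^{-T}-1}\le\frac{F_0}{\exp(\mu\gamma T/2)-1}.
\]
For $\gamma=1/(25LK)$, this is at most $\epsilon$ once $T\ge(50LK/\mu)\ln(1+F_0/\epsilon)$, which follows from~\eqref{eq:rate2}. \qed

\end{document}
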